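\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bits}{\{0,1\}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\HD}{\mathsf{HD}}
\newcommand{\Post}{\mathsf{Post}}
\newcommand{\Real}{\mathsf{Real}}
\newcommand{\Ideal}{\mathsf{Ideal}}
\newcommand{\Hon}{\mathsf{Hon}}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\lcor}{\lambda_{\mathsf{C}}}
\newcommand{\lhid}{\lambda_{\mathsf{H}}}
\newcommand{\lbin}{\lambda_{\mathsf{B}}}

\begin{document}

\title{Noise Limits of Non-Interactive Commitment in the Bounded Storage Model with Errors}
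\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the bounded storage model with errors, Alice receives an $n$-bit string of min-entropy $\alpha n$, Bob receives a copy with up to $\delta n$ adversarial errors, and a dishonest Bob can store $\gamma n$ bits. Dowsley, Lacerda and Nascimento obtained interactive commitment for $h(\delta)<\alpha-\gamma$ and asked how much noise non-interactive commitment tolerates. We study commitments that consist of one message from Alice, and show that the answer depends on how the honest parties sample. If each stores $o(n^{2/3})$ uniformly random positions, then $\delta<1/4$ and the Johnson-type condition $\alpha-\gamma\ge h((1-\sqrt{1-4\delta})/2)$ are necessary, so interaction strictly helps. For such protocols the bound is right to first order as $\delta\to0$, and has the right exponent as $\delta\to1/4$. In the latter limit we tolerate $1-\alpha+\gamma=(1-4\delta)^{1+o(1)}$, almost quadratically more than the usual syndrome argument can give with any code. Neither restriction on the sampling can be dropped. With slightly more than $n^{2/3}$ uniform positions every $\delta<1/2$ is tolerated, provided $1-\alpha+\gamma$ is small. With about $\sqrt n$ positions, correlated through an expander, one message suffices in the entire range $h(\delta)<\alpha-\gamma$.
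\end{abstract}

\section{Introduction}

A \emph{commitment scheme} lets Alice fix a value now and disclose it to Bob later. It is \emph{hiding} if Bob learns nothing about the value before it is opened, and \emph{binding} if Alice can open at most one value. We call it \emph{non-interactive} if committing takes a single message from Alice. Hiding and binding cannot both hold against unrestricted parties who only share a noiseless channel. They can both hold, without computational assumptions, if the memory of one party is limited.

\subsection{The Bounded Storage Model}

In Maurer's bounded storage model~\cite{Maurer}, a long random string is broadcast and the adversary can keep only part of it. Two-party protocols are well developed when everybody receives the same string~\cite{DHRS,GZ,DQW}. Ding~\cite{Ding} allowed the received strings to differ, and Dowsley, Lacerda and Nascimento~\cite{DLN} constructed commitment and oblivious transfer in that setting. There Alice sees $X\in\bits^n$ with min-entropy at least $\alpha n$, and Bob sees $\widetilde X$ with $\HD(X,\widetilde X)\le\delta n$. A cheating party decides where the errors go. We treat the case in which a dishonest Bob stores at most $\gamma n$ bits and Alice's memory is unrestricted. Throughout,
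\[
\rho=\alpha-\gamma .
\]

Every protocol of~\cite{DLN} starts with each party storing $2\sqrt{\ell n}$ uniformly random positions, where $\ell$ is the security parameter. Their simplest commitment works for $2h(\delta)<\rho$, and with more rounds they reach $h(\delta)<\rho$. They ask for the best range of noise that non-interactive commitments can achieve. Their simplest protocol, which they call non-interactive, still has Bob send a hash function. Our protocols have no message from Bob, so they are non-interactive in either sense. Our lower bound is for the strict sense.

The standard way to bind Alice without a challenge is to make her announce the syndrome of her sample under a code of large distance; see~\cite{WHT} for a recent use. With a Gilbert--Varshamov code this works for $\delta<1/4$ and $h(2\delta)<\rho$. We know of no better published range for one message, and of no lower bound separating one message from several in this model. Hash challenges from the receiver are also the main tool for commitment over unfair noisy channels~\cite{DKS,CDN}.

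\subsection{Our contribution}

Call a non-interactive protocol \emph{sparse} if the honest Bob stores $k$ uniformly random positions, the commitment carries at most $\kappa$ bits of information about a uniform $X$, and $\kappa k^2=o(n^2)$. This includes every non-interactive protocol in which both parties store $o(n^{2/3})$ uniformly random positions. In particular it includes those that keep the transmission phase of~\cite{DLN} with $\ell=o(n^{1/3})$. Nothing is assumed about how openings are verified. For $\delta<1/4$ put
\[
\epsilon=1-4\delta,\qquad J(\delta)=\frac{1-\sqrt{\epsilon}}{2}.
\]
Thus $J(\delta)>\delta$ is the Johnson radius for relative distance $2\delta$. We prove the following.

\begin{enumerate}
\item \emph{A lower bound} (Theorem~\ref{th:lower}). Sparse protocols cannot be secure if $\delta\ge1/4$ or $\rho<h(J(\delta))$. So with the transmission phase of~\cite{DLN} and $\ell=o(n^{1/3})$, interaction strictly increases the tolerable noise, for every $\alpha$ and $\gamma$.

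\item \emph{The exponent is tight at high noise} (Theorem~\ref{th:high}). As $\delta\to1/4$, sparse protocols exist for
\[
1-\rho\le\epsilon\cdot2^{-O(\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)})},
\]
whereas the lower bound excludes $1-\rho>\epsilon$.

\item \emph{The leading term is tight at low noise} (Theorem~\ref{th:low}). As $\delta\to0$, sparse protocols exist for $\rho>(1+o(1))h(\delta)$. This removes the factor two from the condition $2h(\delta)<\rho$.

\item \emph{The storage threshold $n^{2/3}$ is tight} (Theorem~\ref{th:pairs}). With $O(\ell^{1/3}n^{2/3})$ uniformly random positions per party, one message tolerates any $\delta<1/2$, provided $1-\rho<(1-2\delta)^2/2002$.

\item \emph{Correlated sampling removes the need for interaction} (Theorem~\ref{th:expander}). If each party stores $O(\sqrt{\ell n})$ positions made up of neighborhoods in an expander, one message suffices whenever $h(\delta)<\rho$.
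\end{enumerate}

The second result cannot come from a better code. Subtracting the length of a syndrome from the min-entropy requires $1-\rho$ to be below the rate of a code of relative distance $(1-\epsilon)/2$. That rate is $O(\epsilon^2\log(1/\epsilon))$ by the linear programming bound~\cite{MRRW}. We instead let many nearby samples open the \emph{same} value, and keep apart only those that open different values. The idea is that of coset coding~\cite{Wyner} and of degenerate quantum codes~\cite{DSS}. What is new is a code, built from a tree of polynomials, in which this freedom absorbs almost all of Bob's information at little cost in distance.

In the lower bound, Alice draws a second sample from the posterior distribution of a cheating Bob, and places $\widetilde X$ between the two samples. Posterior sampling over a binary symmetric channel is known to give the Elias--Bassalygo bound for codes; see Alrabiah and Guruswami~\cite{AG}. Related packing bounds are known for fuzzy extractors~\cite{DORS}. A distance argument is not enough here. Honest errors are independent of Alice's coins, so Bob may reject a light error pattern that is correlated with them, and the last two results exploit exactly this. Alice must make the errors that Bob sees look independent from the viewpoint of both openings at once.

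\subsection{Overview}

Section~\ref{sec:prelim} collects the entropy lemmas and Section~\ref{sec:model} defines security. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:protocols} gives the protocols, and Section~\ref{sec:discussion} compares the resulting ranges.

\section{Preliminaries}\label{sec:prelim}

Logarithms are binary, $h$ is the binary entropy, $\HD$ is Hamming distance and $\|P-Q\|$ is statistical distance. The restriction of $x$ to a set or tuple of positions $\calT$ is $x^\calT$. A \emph{$b$-source} is a random variable of min-entropy at least $b$. We write $\mathrm{BSC}(\sigma)$ for the channel that flips a bit with probability $\sigma$. The parameters $\alpha,\gamma,\delta$ and all block lengths $L$ are constants as $n\to\infty$. We use Chernoff--Hoeffding bounds freely, also for sampling without replacement~\cite{Hoeffding}.

If $k=o(n)$, a uniform tuple of $k$ distinct elements of $[n]$ has density at most
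\begin{equation}\label{eq:distinct}
(1-k/n)^{-k}=2^{o(k)}
\end{equation}
with respect to a tuple of $k$ independent uniform elements.

\begin{definition}[Smooth min-entropy]
We write $H^\nu_\infty(U|S)\ge b$ if there is an event $\calG$ of probability at least $1-\nu$ with $\sum_s\max_u\Pr[U=u,S=s,\calG]\le2^{-b}$.
\end{definition}

Appending $t$ bits to $S$ lowers $b$ by at most $t$.

\begin{lemma}[Leftover hash lemma, see~\cite{DORS}]\label{lem:lhl}
Let $H^\nu_\infty(U|S)\ge b$, where $U$ is a binary string, and let $g$ be an independent uniformly random linear map with $m$ output bits. Then $(S,g,g(U))$ is within $\nu+2^{(m-b)/2}$ of $(S,g)$ followed by $m$ independent uniform bits.
\end{lemma}

The \emph{surprisal} of an outcome is minus the logarithm of its (conditional) probability.

\begin{lemma}\label{lem:tail}
Let $T_1,\dots,T_N\ge0$ be an adapted sequence such that, given the past, each $T_j$ has mean at least $\mu$ and second moment at most $V=(L+3)^2$. Then for $\zeta>0$,
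\[
\Pr\Big[\sum_jT_j\le(\mu-\zeta)N\Big]\le e^{-\zeta^2N/(2V)}.
\]
The second moment condition holds for the surprisal of a variable with at most $2^L$ values.
\end{lemma}

\begin{IEEEproof}
Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the conditional mean of $e^{-sT_j}$ is at most $e^{-s\mu+s^2V/2}$. Apply Markov's inequality with $s=\zeta/V$. A surprisal $T$ satisfies $\Pr[T>L+y]\le2^{-y}$, so $\sqrt{\E T^2}\le L+\sqrt2/\ln2\le L+3$.
\end{IEEEproof}

\subsection{Sampling from a Source}

For $L=1$ the next lemma is the familiar preservation of min-entropy rate under sampling~\cite{NZ,Vadhan}.

\begin{lemma}\label{lem:blocks}
Let $\Gamma_1,\dots,\Gamma_n$ be $L$-subsets of $[n]$ that cover each position exactly $L$ times. Let $X$ be a $(\rho-o(1))n$-source. Let $(i_1,\dots,i_N)$ be an independent uniform tuple of distinct indices, with $N\to\infty$ and $N=o(n)$. For every constant $\zeta>0$,
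\[
H^\nu_\infty(X^{\Gamma_{i_1}},\dots,X^{\Gamma_{i_N}}\,|\,i_1,\dots,i_N)\ge(\rho-\zeta)LN,\qquad \nu=2^{-\Omega(N)}.
\]
\end{lemma}

\begin{IEEEproof}
Let $T_j$ be the surprisal of the $j$-th block given $i_1,\dots,i_j$ and the earlier blocks. Then $\sum_jT_j$ is the surprisal of the whole sample given the indices. As long as $T_1+\dots+T_{j-1}\le LN$, the conditioned $X$ is still a $(\rho-o(1))n$-source. For this conditioned source, Shearer's inequality gives $\sum_iH(X^{\Gamma_i})\ge LH(X)$. The indices already used contribute at most $LN$ to the sum. So $T_j$ has conditional mean at least $(\rho-o(1))L$. Once the partial sum exceeds $LN$ the desired bound has been reached, and we replace the remaining $T_j$ by $L$. Now apply Lemma~\ref{lem:tail}.
\end{IEEEproof}

For sparse protocols we need more than the min-entropy of the sample. We need to compare it with a memoryless source. The following decomposition is in the spirit of~\cite{BC}, and its proof is a boosting argument as in~\cite{TTV}.

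\begin{lemma}\label{lem:decomp}
Fix $0<\theta<1/2$. Let $k\to\infty$ with $k=o(n)$, and let $X$ be a $(\rho-o(1))n$-source. For large $n$ there are disjoint sets, which together contain $X$ with probability at least $1-2^{-k}$, such that each set $A$ has numbers $p_1,\dots,p_n\in(0,1)$ with the following properties.
\begin{enumerate}
\item $\frac1n\sum_ih(p_i)\ge\rho-h(\theta)-o(1)$.
\item Let $P$ be the law of $(I,X^I)$ given $X\in A$, where $I$ is a uniform tuple of $k$ distinct positions. Let $Q$ be the law of $k$ independent pairs, each consisting of a uniform $i\in[n]$ and a bit with mean $p_i$. Then $\Pr_P[P/Q>2^{4\theta k}]\le2^{-\theta k}$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Write bits as $\pm1$. While the uncovered strings have probability above $2^{-k}$, produce a new set as follows. Start with $A$ equal to all uncovered strings and $w=0\in\mathbb R^n$. If some $\phi\in[-1,1]^n$ satisfies
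\begin{equation}\label{eq:boost}
\Pr[\langle X-w,\phi\rangle>\theta^2n\mid X\in A]\ge(\theta/2)^k,
\end{equation}
restrict $A$ to this event, replace $w$ by $w+\theta^2\phi$ clipped to $[-1,1]^n$, and repeat. Each step lowers $\|x-w\|_2^2$ by at least $\theta^4n$ for every surviving $x$. So there are at most $\theta^{-4}$ steps. The final $A$ has probability at least $2^{-O(k)}$, and no $\phi$ satisfies~\eqref{eq:boost}. From now on condition on $A$. Then $X$ is still a $(\rho-o(1))n$-source. Define $p_i$ by giving $z=\pm1$ the probability $Q_i(z)=(1+(1-\theta)w_iz)/2\ge\theta/2$.

Taking $\phi=\mathrm{sign}(\E X-w)$ shows $\|\E X-w\|_1\le(\theta^2+o(1))n$. So $Q_i$ and the law of $X_i$ are at distance at most $\theta$ on average over $i$. The first property follows from $|h(p)-h(p')|\le h(|p-p'|)$, the concavity of $h$, and $\sum_iH(X_i)\ge H(X)$.

For the second, let $X'$ be an independent copy of $X$ and put
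\[
F=\frac1n\sum_i\frac{\mathbf 1[X_i=X_i']}{Q_i(X_i')}
=\frac1n\sum_i\frac{(1+w_iX_i')+(X_i-w_i)X_i'}{1+(1-\theta)w_iX_i'}.
\]
The first part of the numerator contributes at most $2/(2-\theta)\le1+\theta$. The second contributes $\langle X-w,\phi\rangle/(\theta n)$ for some $\phi\in[-1,1]^n$ determined by $X'$. Hence $F\le1+2\theta$ except with probability $(\theta/2)^k$, and $0\le F\le2/\theta$ always. Expanding $\sum P^2/Q$ and using~\eqref{eq:distinct},
\[
\E_P[P/Q]\le2^{o(k)}\,\E F^k\le2^{o(k)}\big((1+2\theta)^k+1\big)\le2^{3\theta k}.
\]
Markov's inequality finishes the proof.
\end{IEEEproof}

\section{Security Model}\label{sec:model}

\subsection{Bounded Storage Model}

We use the model of~\cite{DLN} with the memory bound on Bob. Fix $0<\gamma<\alpha\le1$ and $0<\delta<1/2$.

\textbf{Transmission phase:} Alice sees an $\alpha n$-source $X\in\bits^n$ and Bob sees $\widetilde X$ with $\HD(X,\widetilde X)\le\delta n$. Security must hold for every such source and error pattern. When both parties are honest, $(X,\widetilde X)$ is independent of their coins. A dishonest Alice chooses $\widetilde X$ after seeing $X$, without knowing Bob's coins. A dishonest Bob keeps a randomized function $f(\widetilde X)$ of at most $\gamma n$ bits. Our protocols remain hiding if $f$ also sees $X$. For honest parties we count only the stored source bits; recording the positions costs at most a further factor $O(\log n)$.

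\subsection{Secure Commitment}

In the \textbf{commit phase} Alice, holding $v$, sends one message $M$. In the \textbf{open phase} she announces a value and Bob accepts or rejects. The lower bound allows this phase to be interactive. In our protocols it is one message. A protocol is $(\lcor,\lhid,\lbin)$-secure if the following hold.
\begin{enumerate}
\item \emph{Correctness.} If both parties are honest, Bob accepts with probability at least $1-\lcor$.
\item \emph{Hiding.} If Alice is honest, the laws of $(f(\widetilde X),M)$ for any two values $v$ are within distance $\lhid$.
\item \emph{Binding.} Suppose Alice produces $\widetilde X$, $M$ and two opening strategies for different values. When these are run against two copies of the honest Bob's state, both are accepted with probability at most $\lbin$.
\end{enumerate}
We measure hiding by statistical distance, where~\cite{DLN} uses mutual information. When $\lcor$ and $\lhid$ vanish, our attack opens each value with probability tending to one, so it also breaks the other usual forms of binding.

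\begin{definition}[Sparse protocol]
A family of non-interactive protocols is \emph{sparse} if there are $k=k(n)$ and $1\le\kappa=\kappa(n)\le n$ with $\kappa k^2=o(n^2)$ such that:
\begin{enumerate}
\item the honest Bob reads $\widetilde X$ only on a private uniformly random set of $k$ positions;
\item for uniform $X$ and each committed value, $I(X;M)\le\kappa$.
\end{enumerate}
\end{definition}

The second condition holds if $M$ has $\kappa$ bits, or if Alice keeps only her coins and $\kappa$ bits computed from $X$ and those coins.

\section{A Lower Bound for Sparse Protocols}\label{sec:lower}

\begin{theorem}\label{th:lower}
Suppose that $\delta\ge1/4$, or that $\delta<1/4$ and $\rho<h(J(\delta))$. In every sparse bit commitment protocol, a dishonest Alice can commit in such a way that each of the two bits can be opened with probability at least $1-\lcor-4\lhid-o(1)$. In particular $2\lcor+8\lhid+\lbin\ge1-o(1)$.
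\end{theorem}

Since $\rho<1$, the hypothesis lets us fix $0<r<1/2$ with
\[
h(r)>\rho,\qquad r(1-r)<\delta .
\]
Fix also $0<\eta\le1/4$ with $\eta<\gamma$, $\rho+\eta<h(r)$ and $r(1-r)+2\eta<\delta$. The attack uses a uniform $X$, which is an $\alpha n$-source.

\subsection{What a Dishonest Bob May Know}

\begin{lemma}\label{lem:side}
Let $X$ be uniform and $Y^*=X\oplus E$, where $E$ has independent bits of mean $r$. For each set $\calT$ of at most $\eta n$ positions, the laws of $(Y^*,X^\calT,M)$ for $v=0$ and $v=1$ are within $\lhid+o(1)$, uniformly in $\calT$.
\end{lemma}

\begin{IEEEproof}
Let $b=\lfloor(\gamma-\eta)n\rfloor$ and $a=\lceil\alpha n\rceil-b\le(\rho+\eta)n+2$. By typicality and Lemma~\ref{lem:lhl}, some matrix $G_0$ with $a$ rows makes $G_0E$ $o(1)$-close to uniform. In particular $G_0$ has full rank. Change the law of $E$ by $o(1)$ so that $G_0E$ is exactly uniform. Extend $G_0$ to a matrix $G$ with $n-b$ rows, and add a matrix $G'$ with $b$ rows, so that all $n$ rows are independent. For every $s$,
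\[
\Pr[X=x\mid GY^*=s]=2^{-b}\Pr[GE=s\oplus Gx]\le2^{-a-b}\le2^{-\alpha n}.
\]
So $X$ conditioned on $GY^*=s$ is an admissible source. For this source Bob inserts no errors, samples $Y^*$ from its law given $X$ and $s$, and stores $(G'Y^*,X^\calT)$. This takes at most $\gamma n$ bits and, together with $s$, determines $Y^*$. Apply hiding for each $s$ and average.
\end{IEEEproof}

Put $\beta=2\max(k,n^{1/4})/n$. Then $\beta n\to\infty$ and $\beta^2\kappa\to0$. For a parameter $\theta\in[0,2\eta/3]$ chosen below, let $P_v$ be the following experiment.
\begin{itemize}
\item $X$ is uniform. Alice honestly commits to $v$, sending $M$ and keeping a state $R$.
\item Each position independently receives a \emph{type} $\sigma_i$, equal to $0$, $r$ or $1/2$ with probabilities $\theta$, $1-\eta$ and $\eta-\theta$. The bit $Y_i$ is $X_i$ passed through $\mathrm{BSC}(\sigma_i)$.
\item An independent set $\calB$ contains each position independently with probability $\beta$.
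\end{itemize}
Write $W=(\sigma,Y,M)$, and let $W_{-\calT}$ be $W$ with the bits $Y^\calT$ deleted. With probability $1-o(1)$, at most $\eta n$ positions have type $0$ or lie in $\calB$. Conditioning on $(\sigma,\calB)$ and using Lemma~\ref{lem:side}, we obtain
\begin{equation}\label{eq:close}
\|P_0(W,\calB,X^\calB)-P_1(W,\calB,X^\calB)\|\le\lambda,\qquad\lambda=\lhid+o(1).
\end{equation}
With probability $1-o(1)$ we have $|\calB|\ge k$. We may then regard the honest Bob's sample as a random $k$-subset of $\calB$.

The positions of type $0$ serve to make the bits in $\calB$ nearly independent. This is the pinning technique of~\cite{Montanari,RT}. We need a version whose error scales with $\kappa$.

\begin{lemma}\label{lem:pin}
For large $n$ one can choose $\theta$ so that, under $P_0$,
\[
\calI:=\E_\calB\sum_{i\in\calB}I(X_i;X^{\calB\setminus\{i\}}\mid W_{-\calB})=O(\beta^2\kappa)=o(1).
\]
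\end{lemma}

\begin{IEEEproof}
For $t\in[0,\eta]$, let $O^t$ consist of types and noisy bits generated from $X$ as above, but with probability $(1-\beta)(1-\eta)$ for type $r$, probability $t$ for type $0$, and the rest for type $1/2$. The function $\Psi(t)=I(M;O^t)$ is a polynomial with values in $[0,\kappa]$. Differentiating one position at a time,
\[
\Psi'(t)=\sum_iI(M;X_i\mid O^t_{-i})=\sum_i\big(1-H(X_i\mid M,O^t_{-i})\big),
\]
where $O^t_{-i}$ omits position $i$. This is nonnegative. It is also nondecreasing, because $O^t$ can be simulated from $O^{t'}$ when $t<t'$. Hence $\Psi'(\eta/2)\le2\kappa/\eta$, and some $t\in[0,\eta/2-\beta]$ satisfies
\[
\Psi'(t+\beta)-\Psi'(t)\le\frac{2\kappa/\eta}{\lfloor\eta/(2\beta)\rfloor}=O(\beta\kappa).
\]
Take $\theta=t/(1-\beta)$. Given $i\in\calB$, the observations in $W_{-\calB}$ of the other positions are equivalent to $O^t_{-i}$. Adding $X^{\calB\setminus\{i\}}$ makes them equivalent to $O^{t+\beta}_{-i}$. Therefore $\calI=\beta(\Psi'(t+\beta)-\Psi'(t))$.
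\end{IEEEproof}

\subsection{Choosing the Errors}

For a type $\sigma$ and $\pi\in[0,1]$, let $\Post_{\sigma,\pi}(y)$ be the posterior law of a bit with prior mean $\pi$, given the output $y$ of $\mathrm{BSC}(\sigma)$. For $\sigma=0$ it is the point mass at $y$.

\begin{lemma}\label{lem:rule}
For $\sigma\in\{0,r,1/2\}$ and $\pi\in[0,1]$ there are distributions $K_{\sigma,\pi}(x,x')$ on bits, symmetric in $x,x'\in\bits$, with the following properties.
\begin{enumerate}
\item Fix any $x$. Obtain $y$ from $x$ through $\mathrm{BSC}(\sigma)$, draw $x'\sim\Post_{\sigma,\pi}(y)$, and draw $z\sim K_{\sigma,\pi}(x,x')$. Then $\Pr[z\ne x]=\sigma(1-\sigma)+\eta$.
\item The relative entropy between $K_{\sigma,\pi}(x,x')$ and $K_{\sigma,\pi'}(x,x')$ is at most $C(\pi-\pi')^2$, where $C$ depends only on $r$ and $\eta$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
If $x=x'$, let $z_0=x$. Otherwise let $z_0=1$ with probability $1-\pi$. For $\sigma\ne0$ put $\tau=\pi(1-\sigma)+(1-\pi)\sigma$ and $\omega=\sigma(1-\sigma)/(\tau(1-\tau))$. Bayes' rule shows that $x'\ne x$ has probability $\pi\omega$ when $x=0$, and $(1-\pi)\omega$ when $x=1$. In both cases $z_0\ne x$ has probability
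\[
s=\pi(1-\pi)\omega\le\sigma(1-\sigma),
\]
because $\tau$ is at least as close to $1/2$ as $\pi$ is. For $\sigma=0$ this probability is $s=0$. Obtain $z$ by flipping $z_0$ with probability
\[
\frac{\sigma(1-\sigma)+\eta-s}{1-2s}\in[\eta,1/2].
\]
This gives the first property. The probability that $z=1$ given $(x,x')$ lies in $[\eta,1-\eta]$ and is a Lipschitz function of $\pi$, which gives the second.
\end{IEEEproof}

\subsection{The Attack}

Let $\pi_i=P_0(X_i=1\mid W_{-\{i\}})$. Conditional laws given events of probability zero are fixed arbitrarily. Alice acts as follows.
\begin{enumerate}
\item On seeing $X$, she generates $(R,W)$ according to $P_0$.
\item She draws $(X',R')$ from the conditional law $P_1(X,R\mid W)$.
\item She draws $Z_i\sim K_{\sigma_i,\pi_i}(X_i,X_i')$ independently for all $i$. She sets $\widetilde X=Z$ if $\HD(X,Z)\le\delta n$, and $\widetilde X=X$ otherwise.
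\item She sends $M$. To open $0$ she follows the protocol from state $R$, and to open $1$ she follows it from state $R'$.
\end{enumerate}

\begin{IEEEproof}[Proof of Theorem~\ref{th:lower}]
For $i\in\calB$ let $\pi^\calB_i=P_0(X_i=1\mid W_{-\calB})$. Given $W$, $\calB$ and $x\in\bits^\calB$, define two distributions of $z\in\bits^\calB$.
\begin{itemize}
\item $\Real(x)$: draw $x'\sim P_0(X^\calB\mid W)$, then independently $z_i\sim K_{\sigma_i,\pi_i}(x_i,x_i')$.
\item $\Ideal(x)$: independently for each $i$, draw $x_i'\sim\Post_{\sigma_i,\pi_i^\calB}(Y_i)$ and then $z_i\sim K_{\sigma_i,\pi_i^\calB}(x_i,x_i')$.
\end{itemize}

\textbf{The ideal errors look honest.} Let
\[
\delta'=\E[\sigma_i(1-\sigma_i)]+\eta\le r(1-r)+5\eta/4<\delta-3\eta/4.
\]
Let $\Hon_v$ be the law of $(X,R,M,\calB,\widetilde X^\calB)$ when Alice honestly commits to $v$ and the errors are independent with rate $\delta'$. These errors are admissible with probability $1-o(1)$, so under $\Hon_v$ Bob accepts with probability at least $1-\lcor-o(1)$.

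Now run $P_v$ and draw $z\sim\Ideal(X^\calB)$. Given $(X,R,\calB,W_{-\calB})$, the numbers $\pi_i^\calB$ are fixed and the noise in $Y^\calB$ is fresh. By Lemma~\ref{lem:rule}, the bits $z_i\oplus X_i$ are then independent with means $\sigma_i(1-\sigma_i)+\eta$. The types are independent of each other and of $(X,R,M,\calB)$. Hence $(X,R,M,\calB,z)$ has exactly the law $\Hon_v$, for both values of $v$.

\textbf{The real errors are close to ideal.} By the chain rule, the relative entropy of $\Real(x)$ with respect to $\Ideal(x)$ is at most
\[
D\Big(P_0(X^\calB\mid W)\,\Big\|\,\prod_{i\in\calB}\Post_{\sigma_i,\pi_i^\calB}(Y_i)\Big)+C\sum_{i\in\calB}(\pi_i-\pi_i^\calB)^2 .
\]
We average this under $P_0$. The first term compares the posteriors, after observing $Y^\calB$, of the prior $P_0(X^\calB\mid W_{-\calB})$ and of the product of its marginals. By the chain rule again, its mean is at most the mean relative entropy between these priors. For fixed $\calB$ that equals $\sum_{i\in\calB}I(X_i;X^{\calB\cap[i-1]}\mid W_{-\calB})$, so the first term has mean at most $\calI$. For the second term, Pinsker's inequality and data processing give, for fixed $\calB$,
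\[
\E(\pi_i-\pi_i^\calB)^2\le I(X_i;Y^{\calB\setminus\{i\}}\mid W_{-\calB})\le I(X_i;X^{\calB\setminus\{i\}}\mid W_{-\calB}).
\]
So $\Delta=\|\Real(X^\calB)-\Ideal(X^\calB)\|$ has mean at most $\sqrt{(1+C)\calI}=o(1)$ under $P_0$. It is a $[0,1]$-valued function of $(W,\calB,X^\calB)$, so by~\eqref{eq:close} its mean under $P_1$ is at most $\lambda+o(1)$.

\textbf{Opening $0$.} In the attack, $X'^\calB$ is drawn from $P_1(X^\calB\mid W)$. By~\eqref{eq:close}, drawing it from $P_0(X^\calB\mid W)$ instead changes the law of $(X,R,M,\calB,Z^\calB)$ by at most $2\lambda$. After this change $Z^\calB\sim\Real(X^\calB)$. Thus in the attack this tuple is within $2\lambda+o(1)$ of $\Hon_0$.

\textbf{Opening $1$.} Given $W$, the pairs $(X,R)$ and $(X',R')$ are independent. Replace the marginal law $P_0(W)$ by $P_1(W)$, at cost $\lambda$. Now $(X',R',W)$ has law $P_1$, and the symmetry of $K$ gives $Z^\calB\sim\Real(X'^\calB)$. Thus in the attack $(X',R',M,\calB,Z^\calB)$ is within $2\lambda+o(1)$ of $\Hon_1$.

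\textbf{The errors are admissible.} Consider the event $\HD(X^\calB,Z^\calB)\le(\delta-\eta/2)\beta n$. By comparison with $\Hon_0$, it has probability at least $1-2\lambda-o(1)$ in the attack. The set $\calB$ is independent of $(X,Z)$, so the event has conditional probability $o(1)$ whenever $\HD(X,Z)>\delta n$. Hence $\widetilde X\ne Z$ with probability at most $2\lambda+o(1)$.

Each opening is therefore accepted with probability at least $1-\lcor-4\lambda-o(1)$.
\end{IEEEproof}

\section{Commitment Protocols}\label{sec:protocols}

Let $\ell\to\infty$ with $\ell=o(n)$. In this section \emph{secure} means that $\lcor,\lhid,\lbin\le2^{-\Omega(\ell)}$.

All our protocols have the same outline. Alice stores a sample $w$ of $k$ bits, with $\ell\le k=o(n)$. From it she computes a \emph{label} $U$ and a \emph{sketch} $S$, which includes her positions. She commits to $v\in\bits^m$ by sending
\begin{equation}\label{eq:commit}
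M=(S,\;g,\;v\oplus g(U)),
\end{equation}
where $g$ is a random linear map. She opens by sending $(v,w)$. An opening is \emph{consistent} if $M$ is well formed and $(v,w)$ reproduces it. Consistent openings of different values have the same sketch and different labels. Bob never speaks, so everything that a dishonest Alice chooses is independent of his sample.

Conditioned on Bob's storage, $X$ is a $(\rho n-k)$-source except with probability $2^{-k}$. By Lemma~\ref{lem:lhl}, hiding for strings of length $m=\Omega(k)$ follows once we show, for every such source, that
\begin{equation}\label{eq:hiding}
H^\nu_\infty(U|S)\ge\Omega(k)\quad\text{with}\quad\nu=2^{-\Omega(k)}.
\end{equation}

\subsection{Sparse Protocols from Gadgets}

A \emph{gadget} is a pair of linear maps $(\sS,\sU)$ on $\F_2^L$. Its \emph{residual entropy} is
\[
H^*(\rho')=\inf H\big(\sU(X_1,\dots,X_L)\mid\sS(X_1,\dots,X_L),Y_1,\dots,Y_L\big).
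\]
The infimum is over independent, identically distributed pairs $(X_i,Y_i)$ in which $X_i$ is a bit, $Y_i$ takes finitely many values and $H(X_i|Y_i)\ge\rho'$.

The gadget \emph{has distance $d$ at redundancy $\varrho$} if for all large $N$ there is a linear map $\sT$ with at most $\varrho N$ output bits and the following property. Whenever
\[
\sS(x_1)=\dots=\sS(x_N)=0,\qquad \sT(\sU(x_1),\dots,\sU(x_N))=0,
\]
and some $\sU(x_j)$ is nonzero, the string $(x_1,\dots,x_N)$ has weight at least $dLN$.

Given such a gadget with $d>2\delta$, set $N=\lceil\sqrt{\ell n}/L\rceil$ and $k=LN$.

\textbf{Transmission phase:} Each party stores $k$ uniformly random distinct positions. Alice orders hers at random and cuts her sample into blocks $w_1,\dots,w_N$ of length $L$.

\textbf{Commit phase:} The label is $U=(\sU(w_1),\dots,\sU(w_N))$. The sketch consists of the ordered positions, all $\sS(w_j)$, and $\sT(U)$. Alice sends~\eqref{eq:commit}.

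\textbf{Open phase:} Bob accepts a consistent opening if the parties share at least $\ell/2$ positions, and $w$ disagrees with $\widetilde X$ on at most a fraction $(\delta+d/2)/2$ of them.

\begin{theorem}\label{th:compiler}
If $\varrho<H^*(\rho')$ for some $\rho'<\rho$, the protocol is secure. It is sparse when $\ell=o(n^{1/3})$.
\end{theorem}

\begin{IEEEproof}
\textbf{Correctness:} Except with probability $2^{-\Omega(\ell)}$ there are at least $\ell/2$ common positions. Given their number they form a uniform subset of $[n]$, and Hoeffding's bound applies.

\textbf{Hiding:} Write $H^*=H^*(\rho')$ and $\zeta=(H^*-\varrho)/3$. Let $2^{-cN}$ be the bound of Lemma~\ref{lem:tail} for these $\zeta$ and $L$. Choose $\theta$ with $\rho-h(\theta)>\rho'$ and $4\theta L\le\min(\zeta,c/2)$. It suffices to treat $X$ conditioned on one set from Lemma~\ref{lem:decomp}. Let $P$ and $Q$ be as in that lemma, and let $S_0$ be the sketch without $\sT(U)$.

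Under $Q$ the pairs of a bit and its position are independent and identically distributed, with conditional entropy at least $\rho'$. So $-\log Q(U|S_0)$ is a sum of $N$ independent surprisals, each of mean at least $H^*$. Let $\calG$ be the event that $P\le2^{4\theta k}Q$ and $Q(U|S_0)\le2^{-(H^*-\zeta)N}$. Under $P$ it fails with probability at most $2^{-\theta k}+2^{4\theta k}2^{-cN}=2^{-\Omega(k)}$. For all $u$ and $s$,
\[
P(U=u,S_0=s,\calG)\le2^{\zeta N}2^{-(H^*-\zeta)N}Q(S_0=s).
\]
Hence $H^\nu_\infty(U|S_0)\ge(H^*-2\zeta)N$. Revealing $\sT(U)$ leaves at least $\zeta N$, which proves~\eqref{eq:hiding}.

\textbf{Binding:} By linearity, consistent openings of different values are at distance at least $dk$. One of them disagrees with $\widetilde X$ on at least a fraction $d/2$ of Alice's positions. By Hoeffding's bound it is accepted with probability $2^{-\Omega(\ell)}$.

Finally we may take $\kappa=k$, and $k^3=o(n^2)$ when $\ell=o(n^{1/3})$.
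\end{IEEEproof}

The trivial gadget, with $L=1$, $\sS=0$ and $\sU$ the identity, gives the Gilbert--Varshamov range $h(2\delta)<\rho$ for $\delta<1/4$.

\subsection{Noise Close to $1/4$}

We first replace arbitrary side information by erasures. This comparison of channels is standard~\cite{PW}.

\begin{lemma}\label{lem:erasure}
Let $X$ be uniform on $\F_2^L$, and let $\calE$ contain each coordinate independently with probability $p\ge(2\ln2)(1-\rho')$. Then $H^*(\rho')\ge H(\sU(X)\mid\sS(X),\calE,X^\calE)$.
\end{lemma}

\begin{IEEEproof}
Take pairs $(X_i,Y_i)$ as in the definition of $H^*$. Let $X_i'=X_i\oplus B_i$ and $Y_i'=(Y_i,B_i)$, where the $B_i$ are fresh uniform bits. By linearity this does not change the conditional entropy in question. Now $X'$ is uniform. The observation $Y_i'$ consists of $Y_i$, which is independent of $X'$, and of $X_i'$ passed through $\mathrm{BSC}(\sigma)$ with $\sigma=\Pr[X_i=1|Y_i]$. By Pinsker's inequality, $\E(1-2\sigma)^2\le(2\ln2)(1-\E h(\sigma))\le p$.

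For every input law, passing a bit through $\mathrm{BSC}(\sigma)$ with fresh noise multiplies its mutual information with any other variable by at most $(1-2\sigma)^2$~\cite{AhG}. Revealing the bit with probability $p$ multiplies that information by exactly $p$. Apply this to the information about $\sU(X')$, conditioned on $\sS(X')$ and the other observations. It shows that replacing $Y_i'$ by the erasure channel cannot increase the conditional entropy of $\sU(X')$. Replace the observations one at a time.
\end{IEEEproof}

\textbf{The tree gadget.} Let $D\ge1$, and let $q>D$ be a power of two. Consider the tree whose nodes at depth $i$ are the elements of $\F_q^i$, for $0\le i\le D$. The gadget has $L=q^{2D}$ coordinates $(c,a)$, where $c\in\F_q^D$ is a leaf and $a\in\F_q^D$. Let $\calC$ be the binary linear code of all words
\begin{equation}\label{eq:tree}
x(c,a)=s(c)+\sum_{i=1}^D\Tr\big(a_i\,f_{c_1\dots c_{i-1}}(c_i)\big),
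\end{equation}
where $\Tr\colon\F_q\to\F_2$ is the trace. Here $s$ assigns an arbitrary bit to each leaf, and each internal node $y$ has a polynomial $f_y$ over $\F_q$ of degree at most $D$. The only constraint is that all nodes at depth $i-1$ have the same coefficient $u_i$ in degree $D$.

Since $D<q$, the word $x$ determines all these parameters. Put $\sU(x)=(u_1,\dots,u_D)$ on $\calC$ and extend $\sU$ linearly to $\F_2^L$. Let $\sS$ be a linear map with kernel $\calC$. The common leading coefficients provide distance, and the free lower coefficients provide secrecy.

\begin{lemma}\label{lem:treedist}
Let $\varphi=((D+1)/q)^D$. The tree gadget has distance $(1-4\varphi)/2$ at redundancy $D\log q-\varphi$.
\end{lemma}

\begin{IEEEproof}
Let $x\in\calC$ have $\sU(x)=u$. For a fixed leaf $c$, the function $a\mapsto x(c,a)$ is balanced unless $f_{c_1\dots c_{i-1}}(c_i)=0$ for every $i$. If $u_i\ne0$, each polynomial at depth $i-1$ has at most $D$ roots. So the fraction of unbalanced leaves is at most
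\[
\phi(u)=(D/q)^{|\{i\,:\,u_i\ne0\}|},
\]
and $x$ has relative weight at least $(1-\phi(u))/2$.

For uniform $u$ we have $\E\phi(u)\le\varphi$. As $0\le\phi\le1$, also $\E2^{\phi(u)}\le1+\varphi$. So the fraction of tuples $(u^{(1)},\dots,u^{(N)})$ with $\sum_j\phi(u^{(j)})\ge4\varphi N$ is at most $e^{\varphi N}2^{-4\varphi N}\le2^{-2\varphi N}$. Take a random linear map with $\lfloor(D\log q-\varphi)N\rfloor$ output bits. The expected number of such nonzero tuples in its kernel is at most $2^{1-\varphi N}<1$. So some map $\sT$ has none.
\end{IEEEproof}

\begin{lemma}\label{lem:treehide}
For $\rho'=1-q^{-D-1}/5$, the tree gadget has $H^*(\rho')\ge D\log q-q^{-D}$.
\end{lemma}

\begin{IEEEproof}
Independently place at each leaf $c$ a Poisson number of points with mean $1/(2q)$, and give each point an independent uniform $a\in\F_q^D$. Let $\calE$ be the set of coordinates $(c,a)$ that are hit. Each coordinate is hit independently with probability
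\[
1-\exp(-q^{-D-1}/2)\ge q^{-D-1}/3\ge(2\ln2)(1-\rho'),
\]
so Lemma~\ref{lem:erasure} applies. Given $\calE$, $\sS(X)$ and $X^\calE$, the label $\sU(X)$ is uniform on $\F_q^D$ unless the sum over some set $\calT$ of points equals, on $\calC$, a nonzero linear functional of the label. Call this a \emph{leak}. We bound its probability by counting such sets from the leaves upward.

For a node $y$ at depth $i-1$ and $z\in\F_q$, let $A_{y,z}$ be the sum of the components $a_i$ over the points of $\calT$ in the subtree of the child $yz$. By~\eqref{eq:tree}, the polynomial $f_y$ contributes $\sum_z\Tr(A_{y,z}f_y(z))$ to the sum of $x$ over $\calT$. In a leak this sum vanishes on all codewords with label zero. Therefore:
\begin{enumerate}
\item[(a)] each leaf carries an even number of points of $\calT$;
\item[(b)] each internal node $y$ satisfies $\sum_zA_{y,z}z^j=0$ for $0\le j<D$, where $0^0=1$.
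\end{enumerate}
Call a set of points in the subtree of a node \emph{closed} at that node if (a) and (b) hold throughout the subtree. Call it \emph{active} if, in addition, $A_{y,z}\ne0$ for some internal node $y$ of the subtree and some $z$. A leak requires an active set at the root. For a node at depth $i$, let $\mu_i$ be the expected number of nonempty closed sets, and $\xi_i$ the expected number of active sets. Then
\[
\mu_D=\cosh(1/(2q))-1\le1/(4q^2),\qquad\xi_D=0.
\]

Consider a node $y$ at depth $i-1$. A closed set at $y$ is a union of closed sets $\calT_z$, one for each child. Which sets are closed or active at a child depends only on the numbers of points and on their components $a_{i+1},\dots,a_D$. Different children are independent. The components $a_i$ are still uniform, so a nonempty union satisfies the equation $j=0$ of (b) at $y$ with probability exactly $1/q$.

If the union is active, then either some $\calT_z$ is active or the vector $(A_{y,z})_z$ is nonzero. In the second case, (b) and the Vandermonde determinant force at least $D+1$ nonzero entries. So at least $D+1$ of the $\calT_z$ are nonempty. Consequently
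\begin{align*}
q\mu_{i-1}&\le(1+\mu_i)^q-1,\\
q\xi_{i-1}&\le\big(q\xi_i+(q\mu_i)^{D+1}\big)(1+\mu_i)^q .
\end{align*}
Since $e^t-1\le t/(1-t)$ for $0\le t<1$, the first inequality gives by induction $q\mu_i\le1/(4q-D+i)\le1/(3q)$. The second, together with $D<q$, then gives
\[
\xi_0\le e^{D/(3q)}\,\frac Dq\,(3q)^{-D-1}\le2(3q)^{-D-1}.
\]
The expected loss of entropy is at most $\xi_0D\log q\le2D\,3^{-D-1}q^{-D}\le q^{-D}$.
\end{IEEEproof}

\begin{theorem}\label{th:high}
Let $\delta<1/4$, $\epsilon=1-4\delta$ and $\ell=o(n^{1/3})$. Suppose that $D\ge1$ and a power of two $q>D$ satisfy
\[
4\Big(\frac{D+1}{q}\Big)^D<\epsilon,\qquad1-\rho<\frac{q^{-D-1}}5 .
\]
Then there is a secure sparse protocol in which each party stores $O(\sqrt{\ell n})$ positions. In particular, for an absolute constant $C$ and all sufficiently small $\epsilon$, this holds whenever $1-\rho\le\epsilon\,2^{-C\sqrt{\log(1/\epsilon)\log\log(1/\epsilon)}}$.
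\end{theorem}

\begin{IEEEproof}
The first condition says $(1-4\varphi)/2>2\delta$. Since $\varphi>q^{-D}$, Lemmas~\ref{lem:treedist} and~\ref{lem:treehide} supply the hypotheses of Theorem~\ref{th:compiler}. For the last claim, let $q$ be the least power of two above $(D+1)(4/\epsilon)^{1/D}$. Then $q^{D+1}\le(2D+2)^{D+1}(4/\epsilon)^{1+1/D}$. Take $D=\lceil\sqrt{\log(1/\epsilon)/\log\log(1/\epsilon)}\,\rceil$.
\end{IEEEproof}

\subsection{Low Noise}

Here the label of a block is its Hamming syndrome, and the outer map checks these syndromes as in Wolf's tensor product codes~\cite{Wolf}. Revealing the parity of each block doubles the distance at little cost.

\begin{theorem}\label{th:low}
Let $\delta$ be sufficiently small and $\ell=o(n^{1/3})$. If $\rho>\big(1+10/\sqrt{\log(1/\delta)}\big)h(\delta)$, there is a secure sparse protocol in which each party stores $O(\sqrt{\ell n})$ positions.
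\end{theorem}

\begin{IEEEproof}
Put $\Lambda=\log(1/\delta)$ and choose $L=2^s$ with $\Lambda^{-1/2}\le\delta L<2\Lambda^{-1/2}$. For small $\delta$, the integer $s$ is large and $s\le\Lambda$. Set
\[
\rho'=\delta s+10/L\le\delta\Lambda+10\delta\sqrt\Lambda<\rho.
\]
Index the coordinates by $\F_2^s$. Let $\sS(x)$ be the parity of $x$, and let $\sU(x)=\sum_{i:x_i=1}i$.

\textbf{Distance:} A block with $\sS(x)=0$ and $\sU(x)\ne0$ has weight at least two. Let $\Theta=\delta L+1/(2s)$. At most $2^{(1+s\Theta)N}=2^{(\delta Ls+3/2)N}$ label tuples have at most $\Theta N$ nonzero entries. A random linear map therefore gives distance $2\Theta/L>2\delta$ at redundancy $\delta Ls+7/4$.

\textbf{Entropy:} Take pairs $(X_i,Y_i)$ as in the definition of $H^*(\rho')$. Let $T_i$ be the surprisal of $X_i$ given $Y_i$, and $T=\sum_iT_i=-\log P(X|Y)$. The entropy $H(\sU(X)|Y)$ is unchanged if the coordinates are indexed by a public random bijection. For $1\le j\le L/2$, a sum of $j$ distinct random elements of $\F_2^s$ is zero with probability at most $2/L$. The same holds for $L/2<j<L$, since all elements sum to zero. Writing $\bar X$ for the complement of $X$, Jensen's inequality gives
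\[
H(\sU(X)|Y)\ge-\E\log\big(P(X|Y)+P(\bar X|Y)+2/L\big)\ge\E\min(T,s)-3 .
\]
In the last step we bounded the argument by $3\max(2^{-T},2^{-s})\,(1+P(\bar X|Y)/P(X|Y))$, and used that the ratio has mean at most one.

We have $\E\max(T_i-s,0)\le\max_{p\le1/L}p\log(1/(Lp))\le1/L$. So the independent variables $t_i=\min(T_i,s)/s$ have mean at least $z/(sL)$, where $z=L\rho'-1=\delta Ls+9$. Using $\min(\sum_it_i,1)\ge1-\prod_i(1-t_i)$,
\[
\E\min(T,s)\ge s(1-e^{-z/s})\ge z-\frac{z^2}{2s}\ge z-3,
\]
because $z\le2\sqrt s+9$ and $s$ is large. The parity costs one more bit. Thus $H^*(\rho')\ge z-7=\delta Ls+2$, and Theorem~\ref{th:compiler} applies.
\end{IEEEproof}

\subsection{Passing $1/4$ with $n^{2/3}$ Positions}

Once $k^3$ is much larger than $n^2$, Bob holds two positions from many of Alice's blocks. He can then test whether the errors are spread evenly over the blocks. Put $b=1-2\delta$, $L=\lceil1000/b^2\rceil$, $N=\lceil(\ell n^2)^{1/3}/L\rceil$ and $k=LN$. Fix a binary linear code of length $N$ and distance at least $N/10$ with at most $N/2$ parity checks. It exists for large $N$ because $h(1/10)<1/2$.

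\textbf{Transmission phase:} Each party stores $k$ uniformly random distinct positions. Alice orders hers at random and forms $N$ blocks of length $L$.

\textbf{Commit phase:} The label is the whole sample. The sketch consists of the ordered positions, the XOR of the first bit of each block with each other bit of that block, and the syndrome of the vector of first bits. Alice sends~\eqref{eq:commit}.

\textbf{Open phase:} Give each of Alice's positions the sign $+1$ if the opening agrees with $\widetilde X$ there, and $-1$ otherwise. In each block $j$ where Bob holds at least two positions, he picks a random ordered pair of them, with signs $s_j,s_j'$. Averaging over these blocks, he computes $\hat\mu=\mathrm{avg}\,s_j$ and $\hat V=\mathrm{avg}\,s_js_j'-\hat\mu^2$. He accepts a consistent opening if there is such a block, $\hat\mu\ge b-2/L$ and $\hat V\le7/L$.

\begin{theorem}\label{th:pairs}
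For every $\delta<1/2$, the protocol is secure if $1-\rho<(1-2\delta)^2/2002$.
\end{theorem}

\begin{IEEEproof}
Fix Alice's positions, an opening and $\widetilde X$. Let $b_j$ be the mean sign in block $j$, and let $\mu$ and $V$ be the mean and variance of $b_1,\dots,b_N$. Except with probability $2^{-\Omega(k)}$, Bob's set can be coupled to contain a set that includes each position independently with probability $k/(2n)$. So he uses $\Omega(Nk^2/n^2)=\Omega(\ell)$ blocks, except with probability $2^{-\Omega(\ell)}$. By symmetry, given their number, these blocks form a uniform subset and the pairs in them are independent and uniform. Also $\E s_j=b_j$ and $\E s_js_j'=(Lb_j^2-1)/(L-1)$, which is within $2/L$ of $b_j^2$. By Hoeffding's bound, except with probability $2^{-\Omega(\ell)}$,
\begin{equation}\label{eq:estimates}
|\hat\mu-\mu|\le1/L,\qquad|\hat V-V|\le5/L .
\end{equation}

\textbf{Correctness:} Fix $X$ and $\widetilde X$. If Alice's positions were independent, the $b_j$ would be independent with a common mean of at least $b$ and variance at most $1/L$. By Hoeffding's bound and~\eqref{eq:distinct}, $\mu\ge b-1/L$ and $V\le2/L$ except with probability $2^{-\Omega(N)}$. Together with~\eqref{eq:estimates}, this makes Bob accept.

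\textbf{Hiding:} Apart from the positions, the sketch has at most $(L-1/2)N$ bits. By Lemma~\ref{lem:blocks} for single positions, at least $(1/2-L(1-\rho)-\zeta L)N$ bits of smooth min-entropy remain. This is $\Omega(k)$ for small $\zeta$, since $L\le1001/b^2$.

\textbf{Binding:} Under~\eqref{eq:estimates}, an accepted opening has $\mu\ge b-3/L\ge b/2$ and $V\le12/L$. By Chebyshev's inequality it has $b_j\le0$ in at most a fraction $48/(Lb^2)<1/20$ of the blocks. Two different consistent openings are complementary on at least $N/10$ blocks, and in each of these blocks one of the two has $b_j\le0$. So they are not both accepted.
\end{IEEEproof}

Here $\kappa k^2=O(\ell n^2)$, and $\ell$ may grow arbitrarily slowly. So in Theorem~\ref{th:lower} the condition $\kappa k^2=o(n^2)$ cannot be relaxed by any unbounded factor.

\subsection{Reaching the Interactive Range}

If Bob holds whole blocks, he can decode them instead of counting errors. An expander spreads the errors over the blocks, as in~\cite{AEL}, and Alice's coins make each block decodable. The use of randomness to correct worst-case errors at the Shannon rate is well known; see~\cite{Smith}.

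Assume $h(\delta)<\rho$. Fix $\zeta>0$ with $\delta+\zeta<1/2$ and $h(\delta+\zeta)+4\zeta<\rho$. Fix an even $L$ with $1/(L\zeta^2)+2^{-\zeta L}\le\zeta/16$. For large $n$ there is an $L$-regular graph on $[n]$ whose nontrivial eigenvalues have absolute value at most $2\sqrt L$~\cite{Friedman}. Let $\Gamma_i$ be the neighborhood of vertex $i$.

Put $N=\lceil\sqrt{\ell n}\,\rceil$, $k=LN$ and $a=\lceil(h(\delta+\zeta)+\zeta)L\rceil$. Fix a linear map $\sT$ on $(\F_2^L)^N$ with at most $(\zeta L+2)N$ output bits such that every nonzero element of its kernel has more than $\zeta N$ nonzero blocks. A random map works, since at most $2^{(\zeta L+1)N}$ vectors must be excluded.

\textbf{Transmission phase:} Each party picks $N$ uniformly random distinct vertices and stores the bits in their neighborhoods. Alice's vertices are $i_1,\dots,i_N$, and her blocks are $w_j=X^{\Gamma_{i_j}}$.

\textbf{Commit phase:} Alice picks independent random linear maps $g_j\colon\F_2^L\to\F_2^a$. The label is $U=(w_1,\dots,w_N)$. The sketch consists of all triples $(i_j,g_j,g_j(w_j))$ and $\sT(U)$. She sends~\eqref{eq:commit}.

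\textbf{Open phase:} Let $\hat w_j$ be the unique string within distance $(\delta+\zeta)L$ of $\widetilde X^{\Gamma_{i_j}}$ that has the announced image under $g_j$. If there is not exactly one, let $\hat w_j=\bot$. Bob can compute $\hat w_j$ for each vertex that he also picked. He accepts a consistent opening if there are at least $\ell/2$ common vertices, and $w_j\ne\hat w_j$ for at most a fraction $\zeta/4$ of them.

\begin{theorem}\label{th:expander}
The protocol is secure whenever $h(\delta)<\alpha-\gamma$.
\end{theorem}

\begin{IEEEproof}
\textbf{Correctness:} Fix $X$ and $\widetilde X$. By the eigenvalue bound, the fraction of errors in $\Gamma_i$ has variance at most $(4/L)(1/4)=1/L$ over a uniform $i$. Its mean is at most $\delta$. So it exceeds $\delta+\zeta$ for at most a fraction $1/(L\zeta^2)$ of the vertices. At any other vertex, $\hat w_j\ne w_j$ has probability at most $2^{h(\delta+\zeta)L-a}\le2^{-\zeta L}$ over $g_j$. Hence, except with probability $2^{-\Omega(N)}$, we have $\hat w_j\ne w_j$ for at most $\zeta N/8$ indices. Bob's vertices are independent of these indices, so he accepts except with probability $2^{-\Omega(\ell)}$.

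\textbf{Hiding:} The maps $g_j$ are independent of the sample. By Lemma~\ref{lem:blocks}, the smooth min-entropy of $U$ given the sketch is at least
\[
\big((\rho-\zeta)L-a-\zeta L-2\big)N\ge(\zeta L-3)N\ge N .
\]

\textbf{Binding:} The string $\widetilde X$ and the commitment determine every $\hat w_j$, however the $g_j$ were chosen. Two different consistent openings differ in more than $\zeta N$ blocks. So one of them differs from $(\hat w_j)_j$ in more than $\zeta N/2$ blocks, and Bob accepts it with probability $2^{-\Omega(\ell)}$.
\end{IEEEproof}

\section{Discussion}\label{sec:discussion}

For $\delta<1/4$, let $\rho^*(\delta)$ be the infimum of $\alpha-\gamma$ over the parameters that admit a sparse protocol with vanishing errors. We have shown that $h(J(\delta))\le\rho^*(\delta)\le h(2\delta)$. Moreover $h(J(\delta))>h(\delta)$, and $h(J(\delta))\ge4J(\delta)(1-J(\delta))=4\delta$. With Theorems~\ref{th:high} and~\ref{th:low} this gives
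\[
\rho^*(\delta)=(1+o(1))h(\delta)\ \text{ as }\delta\to0,\qquad
1-\rho^*(\delta)=(1-4\delta)^{1+o(1)}\ \text{ as }\delta\to1/4 .
\]
In both limits the threshold follows the Johnson bound and not the Gilbert--Varshamov bound. The two gadgets are asymptotic constructions, and we claim no gain from them at moderate noise.

For the example $\alpha=1$, $\gamma=1/2$ of~\cite{DLN}, the ranges are as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Protocol & Noise\\
\hline
One hash function from Bob~\cite{DLN} & secure for $\delta<0.041$\\
Sparse, trivial gadget & secure for $\delta<0.055$\\
Any sparse protocol (Theorem~\ref{th:lower}) & insecure for $\delta\ge0.098$\\
Interactive, uniform sampling~\cite{DLN} & secure for $\delta<0.110$\\
One message, expander sampling (Theorem~\ref{th:expander}) & secure for $\delta<0.110$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

With a memory-bounded receiver, a single message achieves the whole noise range of the interactive commitments of~\cite{DLN}. It cannot do so if both parties store $o(n^{2/3})$ uniformly random positions. For that way of sampling, the tradeoff between rounds and noise observed in~\cite{DLN} is unavoidable. Three questions remain.
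\begin{itemize}
\item What is $\rho^*(\delta)$ for a fixed $\delta\in(0,1/4)$? Our bounds meet only in the two limits.
\item Does Theorem~\ref{th:lower} survive if Bob may send one message after the transmission phase and before Alice commits?
\item How does the tolerable noise depend on $c$ when the parties store $n^c$ uniformly random positions, for $2/3<c<1$?
\end{itemize}

\end{document}
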